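# A Finite-Time Lai–Robbins Formula via Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The *stochastic regret* of a bandit policy is the expected number of times it plays a suboptimal arm, averaged over a prior. Guha and Munagala conjectured, and Sellke and Valiant proved, that for independent arms Thompson Sampling (TS) has at most twice the optimal stochastic regret. This compares two quantities without evaluating either. The optimum is the value of an exponential size dynamic program, and it was thought unlikely to have a simple characterization even for two arms.

We give such a characterization. Feed each suboptimal arm its own observations, and record the posterior probabilities $p_0,p_1,\dots$ that its mean exceeds the best mean. Count how many terms of $1/p_0+1/p_1+\cdots$ fit into the horizon $T$, and let $\Psi$ be the expected total count. We prove

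$$\tfrac12\Psi\;\le\; OPT\;\le\; TS\;\le\; 2\Psi$$

for every independent prior, observation model, number of arms and horizon. Both constants are best possible. The upper bound comes from a tensorization theorem: TS makes no more mistakes than the sum, over the arms, of the mistakes it would make if all the other arms were disclosed. The results extend to multiple plays under any matroid constraint. As an application, we find the order of the optimal stochastic regret of Bernoulli bandits with uniform priors for all $n$ and $T$. It is $\min\{T,\;n\log n+\sqrt{nT}\}$.

**Keywords:** Thompson Sampling; Multi-armed bandits; Stochastic optimization; Lai–Robbins bound; Efron–Stein inequality

## 1. Introduction

Suppose $n$ options have independent random values, and we must name the largest. Probability matching names option $i$ with the probability $q_i$ that it is the largest, and errs with probability $\sum_i q_i(1-q_i)$. This number is the variance of the indicator vector of the best option. The inequality of Efron and Stein (1981) therefore bounds it by a sum of $n$ simpler terms. The $i$-th term is the error probability of probability matching when every value except the $i$-th has been disclosed. A single guess among $n$ uncertain options thus reduces to $n$ guesses about one uncertain option each.

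In the multi-armed bandit (MAB) problem the guess is repeated $T$ times, and each guess yields an observation of the chosen arm. Probability matching becomes the policy of Thompson (1933). Guha and Munagala (2014) proposed to count its mistakes, and to compare the count with that of the best policy for the same prior and horizon. They proved a factor of 2 for two arms and for Bernoulli point priors. Sellke and Valiant (2026) proved the same factor for all independent priors.

The benchmark in these results is meaningful at every horizon, but it is opaque. Guha and Munagala expected it to have neither a simple characterization nor a tractable LP relaxation. The benchmark of Lai and Robbins (1985) has the opposite merits. It charges each suboptimal arm separately, at the explicit rate $\log T/\mathrm{KL}$, but it applies only as $T\to\infty$ and only to regular models. This leads to two questions. *Is there an explicit arm-by-arm formula for the optimal number of mistakes that holds for every independent prior and every horizon? Does the reduction to one uncertain arm survive when the policy learns?* We answer both affirmatively.

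**Explicit Formula.** We attach to each arm a clock driven by its posterior tail probabilities. The clock involves no optimization and no policy. The readings of the clocks at time $T$ determine both the optimal stochastic regret and that of TS within a factor of 2.

**Tensorization.** We show that the Efron–Stein reduction holds for TS over any horizon, with no loss in the constant. This does not follow by applying the one-step inequality $T$ times. Disclosing the other arms changes how often an arm is played, so the executions being compared learn different things.

### 1.1. Preliminaries and Definitions

We use the general observation model of Sellke and Valiant (2026), and allow several plays per step.

**Problem 1 (Bayesian MAB).** *There are $n$ arms. Arm $i$ has a hidden real score $\mu_i$ and a sequence of observations $Y_{i1},Y_{i2},\dots$ in a standard Borel space. Its $k$-th play reveals $Y_{ik}$. The joint law $\mathcal D_i$ of $(\mu_i,Y_{i1},Y_{i2},\dots)$ is known and arbitrary. The arms are independent, so the prior is $\mathcal D=\mathcal D_1\times\cdots\times\mathcal D_n$.*

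*We are given a family $\mathcal A$ of $r$-element sets of arms, and a Borel selection rule $B:\mathbb R^n\to\mathcal A$. The correct set is $B(\mu)$. At each of $T$ steps, a policy plays a set $A_t\in\mathcal A$, using its past observations and private randomness.*

In the *classical case*, $r=1$ and $B(\mu)$ consists of the arm of largest score, with ties broken by index. This includes the usual stochastic bandit, where the observations are rewards that are i.i.d. given an unknown parameter, and $\mu_i$ is their mean.

**Definition 1 (Substitutable rule).** *The rule $B$ is substitutable if a selected arm stays selected when other scores fall. That is, $i\in B(x)$ implies $i\in B(x')$ whenever $x'_i=x_i$ and $x'_j\le x_j$ for all $j\neq i$.*

The maximum weight basis of a matroid is such a rule. Order the arms by decreasing score, with ties broken by index. Then $i$ is selected exactly when its predecessors do not span it, and lowering other scores only removes predecessors. The best arm and the best $r$ arms are special cases. We assume that $B$ is substitutable everywhere except in Proposition 15.

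**Definition 2 (Stochastic regret and TS).** *The stochastic regret of a policy is $\mathbf E\sum_{t\le T}|A_t\setminus B(\mu)|$. Its infimum over policies is $OPT(\mathcal D,T)$. At each step, Thompson Sampling draws a fresh vector $\tilde\mu$ from the posterior and plays $B(\tilde\mu)$. Its stochastic regret is $TS(\mathcal D,T)$.*

#### 1.1.1. The Formula

Write $\mu_{-i}$ for the scores of the arms other than $i$.

**Definition 3 (Clock).** *For each arm $i$ and each $k\ge0$, let*

$$p_{ik}=\Pr\big[i\in B(\mu)\;\big|\;\mu_{-i},\,Y_{i1},\dots,Y_{ik}\big],\qquad S_{ik}=\sum_{l=0}^{k-1}\frac1{p_{il}},$$

*where $1/0=\infty$. Define*

$$N_i(T)=\sum_{k\ge0}\min\big\{1,\;p_{ik}\,(T-S_{ik})^+\big\},\qquad\quad \Psi(\mathcal D,T)=\mathbf E\sum_{i\notin B(\mu)}N_i(T).$$

Thus $N_i(T)$ counts the terms of $1/p_{i0}+1/p_{i1}+\cdots$ that fit into $T$, with the last term counted fractionally. In the classical case without ties, and for a suboptimal arm, $p_{ik}$ is the posterior tail $\Pr[\mu_i>x\mid Y_{i1},\dots,Y_{ik}]$ evaluated at $x=\mu^*=\max_j\mu_j$.

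To see the connection with Lai and Robbins, suppose that on some sample path $-k^{-1}\log p_{ik}\to I\in(0,\infty)$. Then $k^{-1}\log S_{ik}\to I$, and hence $N_i(T)\sim(\log T)/I$. For Bernoulli rewards and a Beta prior, $I=\mathrm{KL}(\mu_i,\mu^*)$, which gives their rate.

### 1.2. Our Results and Techniques

**Theorem 4 (Finite-time Lai–Robbins formula).** *For every independent prior, every substitutable rule and every horizon,*

$$\tfrac12\,\Psi(\mathcal D,T)\;\le\;OPT(\mathcal D,T)\;\le\;TS(\mathcal D,T)\;\le\;2\,\Psi(\mathcal D,T).$$

*Neither constant can be improved, even in the classical case with two arms.*

Let $\mathcal D\,|\,\mu_{-i}$ denote the prior conditioned on all the scores except $\mu_i$.

**Theorem 5 (Tensorization).** *Under the same assumptions,*

$$TS(\mathcal D,T)\;\le\;\sum_{i=1}^n\mathbf E\big[\,TS(\mathcal D\,|\,\mu_{-i},\,T)\,\big].$$

Theorem 4 reduces the analysis of a bandit model to a calculation about one posterior. We carry this out for the rewards and prior that Thompson considered.

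**Theorem 6 (Uniform priors).** *Let the arms have Bernoulli rewards with independent uniform means. Let the goal be to play the best $r$ arms, where $1\le r\le n/2$. For all $T\ge1$, both $OPT$ and $TS$ are within absolute constant factors of*

$$\min\Big\{\,rT,\;\; n\log(n/r)+\sqrt{nrT}\,\Big\}.$$

For $r=1$ there are three regimes. Every policy errs on a constant fraction of the steps until $T\approx n\log n$. The optimum then stays of order $n\log n$ until $T\approx n\log^2n$, and afterwards grows as $\sqrt{nT}$.

**Limits.** Section 6 marks the boundary of these results. For maximum weight selection from any family other than the bases of a matroid, the formula fails by an unbounded factor. If mistakes are replaced by lost reward, no formula of this kind exists. We also show that a free play can increase the stochastic regret of TS, which answers a question of Guha and Munagala (2014, Section 1.2.1).

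#### 1.2.1. Analysis Roadmap

Guha and Munagala located the difficulty of their problem in the *value of information*, that is, the effect of a free play on TS. Although this value can be negative in general, Section 2 shows that it is well behaved when only one arm is uncertain. It then lies between $0$ and $2(1-p)$, where $p$ is the probability that the arm is correct. The same section relates the one-armed problem to the clock.

For the lower bound (Section 3), each mistake plays one wrong arm and omits one correct arm. We charge half of it to each, and then disclose the other arms.

For the upper bound (Section 4), we use the right side of Theorem 5 as a potential function. Its $i$-th term is computed as if arm $i$ were played with probability $p_{i0}$, whereas TS plays it with probability $q_i=\mathbf E\,p_{i0}$. The bounds on the value of information show that the term still falls at the slower of these two rates. A strengthening of the Efron–Stein inequality shows that the slower rates together pay for the mistakes of TS.

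### 1.3. Comparison with Earlier Work

The closest work is that of Guha and Munagala (2014) and Sellke and Valiant (2026). Our results determine the size of the two quantities that they compare. Theorem 4 also implies $TS\le4\,OPT$, but in the classical case the factor 2 of Sellke and Valiant is better, and we neither use nor reprove it.

Our proof has points of contact with both papers. For Bernoulli point priors and $T\to\infty$, our formula becomes the potential of Guha and Munagala, and their Lemma 9 is an equality case of our Lemma 12. Sellke and Valiant split a mistake according to which of two posterior draws has the larger maximum. For $r=1$, the proof of Lemma 12 begins with the same split.

Lai (1987) found the asymptotic Bayes risk for lost reward, for exponential families and smooth priors. At finite horizons, Garivier et al. (2019) give frequentist lower bounds for various classes of policies, and Atsidakou et al. (2023) give prior-dependent upper bounds on Bayesian regret. We know of no earlier two-sided formula for mistakes that holds for arbitrary priors and observation models. The reciprocal of a posterior tail appears as a waiting time in the analysis of TS by Agrawal and Goyal (2012, 2013), and this motivates our clock.

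For discounted reward, the optimum is expressed through one-armed problems by Gittins (1979) and Whittle (1980). That theory does not cover mistakes, because the probability that a play is a mistake depends on all the arms. Our lower bound is an information relaxation in the sense of Brown et al. (2010). Min et al. (2019) apply other such relaxations to bandits.

## 2. One-armed Bandits and the Value of Information

Fix one arm, with law $D$ for $(\mu,Y_1,Y_2,\dots)$, and a Borel set $W\subseteq\mathbb R$. Call the arm *good* on the event $G=\{\mu\in W\}$. At each step we either play the arm or rest it. It is a mistake to play a bad arm or to rest a good one.

The state is the pair $(D,W)$. A play replaces $D$ by the conditional law of $(\mu,Y_2,Y_3,\dots)$ given $Y_1$, and we fix measurable versions of these laws. For a bounded function $f$ of the state, let $Uf$ be its expected value after one play. Let $p=\Pr_D[G]$ and $v=p(1-p)$, viewed as functions of the state. Then $Up=p$, and $Uv\le v$ by Jensen's inequality.

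TS plays the arm with probability $p$, and errs with probability $2v$. Its expected number of mistakes $m_t$ over $t$ steps therefore satisfies

$$m_0=0,\qquad m_{t+1}=2v+(1-p)\,m_t+p\,Um_t. \tag{1}$$

The value of a free play is $\Delta_t=m_t-Um_t$.

**Lemma 7 (Value of information).** *At every state and for every $t$, we have $0\le\Delta_t\le2(1-p)$.*

**Proof.** We use induction on $t$, starting from $\Delta_0=0$. Let $d_t=m_{t+1}-m_t$. By (1), $d_t=2v-p\Delta_t$. The inductive hypothesis gives $0\le d_t\le2v$ at every state, so $0\le Ud_t\le2Uv\le2v$. By (1) again,

$$\Delta_{t+1}=(m_{t+1}-Um_t)-Ud_t=2v+(1-p)\Delta_t-Ud_t .$$

Therefore $0\le\Delta_{t+1}\le 2p(1-p)+2(1-p)^2=2(1-p)$. ∎

We now turn to the clock. Let $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$, $p_k=\Pr[G\mid\mathcal F_k]$ and $v_k=p_k(1-p_k)$. Then $(p_k)$ is a martingale and $(v_k)$ is a supermartingale. Define $S_k$ and $N(t)$ from $(p_k)$ as in Definition 3, for real $t\ge0$. Set

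$$H_t=\mathbf E\big[\mathbf 1_{G^c}\,N(t)\big],\qquad \kappa(s)=\max\{k:S_k\le s\}.$$

Since $S_k\ge k$, we have $\kappa(s)\le s$. Since $\{\kappa(s)\le k\}=\{S_{k+1}>s\}\in\mathcal F_k$, each $\kappa(s)$ is a stopping time.

**Lemma 8.** *We have $H_t=\int_0^t\mathbf E[v_{\kappa(s)}]\,ds$. As a function of $t$, $H_t$ is concave and $v$-Lipschitz. If $p>0$, then*

$$H_t=v\min\{t,1/p\}+UH_{(t-1/p)^+}. \tag{2}$$

**Proof.** We have $\kappa(s)=k$ exactly for $s\in[S_k,S_{k+1})$, so $N(t)=\int_0^tp_{\kappa(s)}\,ds$. Conditioning on $\mathcal F_{\kappa(s)}$ gives $\mathbf E[\mathbf 1_{G^c}\,p_{\kappa(s)}]=\mathbf E[v_{\kappa(s)}]$, which proves the integral formula.

By optional stopping, the integrand is nonincreasing in $s$ and lies in $[0,v]$. This gives concavity and the Lipschitz bound. For (2), note that $\kappa(s)=0$ for $s<1/p$, and that at time $1/p$ the clock restarts from the state reached after one play. ∎

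**Lemma 9.** *At every state and for every integer $t\ge0$, we have $m_t\le2H_t$.*

**Proof.** We use induction on $t$. Both sides vanish if $t=0$ or $p=0$. Otherwise define

$$\varphi(g)=v\min\{g,t\}+UH_{(t-g)^+},\qquad g\ge0 .$$

By Lemma 8, the function $s\mapsto UH_s$ is concave and Lipschitz with constant $Uv\le v$. So $\varphi$ is concave and nondecreasing on $[0,t]$. It is constant afterwards, and hence concave on $[0,\infty)$. By (2),

$$\varphi(1/p)=H_t,\qquad \varphi(1)=v+UH_{t-1},\qquad \varphi(1+1/p)=v+H_{t-1}.$$

Since $p\cdot1+(1-p)(1+1/p)=1/p$, concavity gives

$$H_t\;\ge\; v+(1-p)H_{t-1}+p\,UH_{t-1}.$$

By the inductive hypothesis and (1), the right side is at least $m_t/2$. ∎

The next lemma compares the clock with an arbitrary stopping rule, in the manner of a rent-or-buy argument (Karlin et al., 1988).

**Lemma 10.** *For every $(\mathcal F_k)$-stopping time $\tau\le T$,*

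$$H_T\;\le\;\mathbf E[\tau\mathbf 1_{G^c}]+\mathbf E[(T-\tau)\,v_\tau]\;\le\;\mathbf E\big[\tau\mathbf 1_{G^c}+(T-\tau)\mathbf 1_G\big].$$

**Proof.** Split the integral in Lemma 8 according to whether $\kappa(s)<\tau$. The integral of $v_k$ over $[S_k,S_{k+1})$ is at most $1-p_k$, and $\{k<\tau\}\in\mathcal F_k$. Hence

$$\mathbf E\int_0^Tv_{\kappa(s)}\mathbf 1\{\kappa(s)<\tau\}\,ds\;\le\;\sum_k\mathbf E\big[(1-p_k)\mathbf 1\{k<\tau\}\big]=\mathbf E[\tau\mathbf 1_{G^c}].$$

The event $\{\kappa(s)\ge\tau\}$ belongs to $\mathcal F_\tau$ and implies $s\ge\tau$. Optional stopping gives

$$\mathbf E\big[v_{\kappa(s)}\mathbf 1\{\kappa(s)\ge\tau\}\big]\le\mathbf E\big[v_\tau\mathbf 1\{\kappa(s)\ge\tau\}\big]\le\mathbf E\big[v_\tau\mathbf 1\{s\ge\tau\}\big].$$

Integrating over $s\in[0,T]$ proves the first inequality. The second holds because $v_\tau\le p_\tau=\Pr[G\mid\mathcal F_\tau]$. ∎

To return to $n$ arms, let $W_i(\mu_{-i})=\{s:i\in B(s,\mu_{-i})\}$, where $s$ takes the place of $\mu_i$. Conditioned on $\mu_{-i}$, arm $i$ is a one-armed problem in the state $(\mathcal D_i,W_i(\mu_{-i}))$. Its probabilities $p_k$ are the $p_{ik}$ of Definition 3. Therefore

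$$\Psi(\mathcal D,T)=\sum_i\mathbf E\big[H_T(\mathcal D_i,W_i(\mu_{-i}))\big]. \tag{3}$$

## 3. Arbitrary Policies: The Lower Bound

**Lemma 11.** *Every policy has stochastic regret at least $\Psi(\mathcal D,T)/2$.*

**Proof.** Let $\tau_i\le T$ be the number of plays of arm $i$, and let $M$ be the number of mistakes. Since $|A_t|=|B(\mu)|$, we have $|A_t\setminus B(\mu)|=|B(\mu)\setminus A_t|$. Summing both counts over $t$ gives

$$2M=\sum_i\Big(\tau_i\,\mathbf 1\{i\notin B(\mu)\}+(T-\tau_i)\,\mathbf 1\{i\in B(\mu)\}\Big). \tag{4}$$

Fix $i$. Condition on the private randomness of the policy, and on the scores and entire observation sequences of the other arms. By independence, arm $i$ still has law $\mathcal D_i$.

Under this conditioning, $\tau_i$ is a stopping time for the observations of arm $i$. Indeed, given $Y_{i1},\dots,Y_{ik}$, we can run the policy until it either finishes or requests a $(k+1)$-th play of arm $i$. This decides whether $\tau_i\le k$.

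By Lemma 10, the $i$-th term of (4) has conditional expectation at least $H_T(\mathcal D_i,W_i(\mu_{-i}))$. Now take expectations, sum over $i$, and use (3). ∎

## 4. Thompson Sampling: A Tensorization Analysis

For a product distribution $\mathcal D$, write $q_i=\Pr[i\in B(\mu)]$ and $p_i=\Pr[i\in B(\mu)\mid\mu_{-i}]$. The first step of TS plays arm $i$ with probability $q_i$, and makes $\sum_iq_i(1-q_i)$ mistakes in expectation.

### 4.1. A Truncated Efron–Stein Inequality

The Efron–Stein inequality bounds this last sum by $2\sum_i\mathbf E[(1-p_i)p_i]$. We need the bound to hold when the factor $p_i$ is truncated at its mean.

**Lemma 12.** *If $B$ is substitutable and the scores are independent, then*

$$\sum_iq_i(1-q_i)\;\le\;2\sum_i\mathbf E\big[(1-p_i)\min\{p_i,q_i\}\big].$$

**Proof.** Let $\mu'$ be an independent copy of $\mu$. Define the event

$$E_i=\big\{\,i\notin B(\mu),\;\; i\in B(\mu'),\;\; i\in B(\mu_i',\mu_{-i})\,\big\},$$

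and define $E_i'$ by exchanging the roles of $\mu$ and $\mu'$. Let $C=B(\mu)\cap B(\mu')$, and let $\mu\vee\mu'$ be the coordinatewise maximum.

Take any $i\in B(\mu\vee\mu')\setminus C$, and suppose first that $\mu_i'\ge\mu_i$. Both $\mu'$ and $(\mu_i',\mu_{-i})$ arise from $\mu\vee\mu'$ by lowering coordinates other than $i$. So $i\in B(\mu')$ and $i\in B(\mu_i',\mu_{-i})$. Since $i\notin C$, we also have $i\notin B(\mu)$, and $E_i$ occurs. If $\mu_i>\mu_i'$, then $E_i'$ occurs by symmetry. All selected sets have size $r$, so

$$|B(\mu')\setminus B(\mu)|=r-|C|\;\le\;|B(\mu\vee\mu')\setminus C|\;\le\;\sum_i\big(\mathbf 1_{E_i}+\mathbf 1_{E_i'}\big).$$

Taking expectations gives $\sum_iq_i(1-q_i)\le2\sum_i\Pr[E_i]$.

Now condition on $\mu_{-i}$. The first requirement in $E_i$ depends only on $\mu_i$, and has probability $1-p_i$. The other two depend only on $\mu'$, and have probabilities $q_i$ and $p_i$. Hence $\Pr[E_i\mid\mu_{-i}]\le(1-p_i)\min\{p_i,q_i\}$. ∎

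### 4.2. The Potential Function

For a product distribution $\mathcal D$ and a remaining horizon $t$, define

$$\Lambda_t(\mathcal D)=\sum_i\mathbf E_{\mu_{-i}\sim\mathcal D}\big[m_t(\mathcal D_i,W_i(\mu_{-i}))\big].$$

**Lemma 13.** *Let $\mathcal D'$ be the posterior after one step of TS from $\mathcal D$. Then*

$$\Lambda_{t+1}(\mathcal D)-\mathbf E\,\Lambda_t(\mathcal D')\;\ge\;\sum_iq_i(1-q_i).$$

**Proof.** The set $A$ played by TS is independent of the true scores and observations. The posterior $\mathcal D'$ is a product. Given $A$, its factors are independent random measures: $\mathcal D_j'$ is the update of $\mathcal D_j$ by $Y_{j1}$ if $j\in A$, and equals $\mathcal D_j$ otherwise.

In either case, a score drawn from $\mathcal D_j'$ has the same law, after averaging over the observation, as a score drawn from $\mathcal D_j$. A vector $\mu_{-i}$ drawn from $\mathcal D'$ therefore has its original law, and is independent of $(A,\mathcal D_i')$. Since $\Pr[i\in A]=q_i$,

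$$\mathbf E\,\Lambda_t(\mathcal D')=\sum_i\mathbf E\big[(1-q_i)\,m_t+q_i\,Um_t\big]=\sum_i\mathbf E\big[m_t-q_i\Delta_t\big].$$

Here the $i$-th summand is evaluated at the state $(\mathcal D_i,W_i(\mu_{-i}))$, where $p=p_i$. On the other hand, (1) gives

$$\Lambda_{t+1}(\mathcal D)=\sum_i\mathbf E\big[m_t+2p_i(1-p_i)-p_i\Delta_t\big].$$

Subtracting,

$$\Lambda_{t+1}(\mathcal D)-\mathbf E\,\Lambda_t(\mathcal D')=\sum_i\mathbf E\big[2p_i(1-p_i)+(q_i-p_i)\Delta_t\big].$$

The expression in brackets is affine in $\Delta_t$, which lies in $[0,2(1-p_i)]$ by Lemma 7. Its values at the two endpoints are $2(1-p_i)p_i$ and $2(1-p_i)q_i$. It is therefore at least $2(1-p_i)\min\{p_i,q_i\}$, and Lemma 12 completes the proof. ∎

**Proof of Theorem 5.** We have $TS(\mathcal D,0)=\Lambda_0(\mathcal D)=0$ and

$$TS(\mathcal D,t+1)=\sum_iq_i(1-q_i)+\mathbf E\,TS(\mathcal D',t).$$

Lemma 13 and induction on $t$, over all product distributions, give $TS(\mathcal D,T)\le\Lambda_T(\mathcal D)$.

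It remains to identify the terms of $\Lambda_T$. Fix $\mu_{-i}$ and $s<s'$. Substitutability gives $B(s',\mu_{-i})\setminus\{i\}\subseteq B(s,\mu_{-i})\setminus\{i\}$. The two selected sets have the same size. So they are equal if they agree on $i$, and differ by one exchange otherwise. Under $\mathcal D\,|\,\mu_{-i}$, a step of TS thus makes one mistake if it is wrong about arm $i$, and none if it is right. Hence $TS(\mathcal D\,|\,\mu_{-i},T)=m_T(\mathcal D_i,W_i(\mu_{-i}))$. ∎

**Proof of Theorem 4.** The lower bound is Lemma 11. By the preceding proof, Lemma 9 and (3), we have $TS\le\Lambda_T\le2\Psi$.

For sharpness, take $T=1$, so that $\Psi=\sum_i\mathbf E[p_i(1-p_i)]$. If one arm is known and the other is better with probability $p$, then $TS=2p(1-p)=2\Psi$.

Next let $\mu_1$ equal 1 with probability $\delta$ and 3 otherwise. Let $\mu_2$ equal 2 with probability $\delta$ and 0 otherwise. For small $\delta$ we have $OPT=\delta^2$ and $\Psi=2\delta^2(1-\delta)$, so $OPT/\Psi\to1/2$. ∎

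**A relaxation with constant gap.** Let $L$ be half the sum, over the arms, of the expected one-armed optimum $\inf_\tau\mathbf E[\tau\mathbf 1_{G^c}+(T-\tau)\mathbf 1_G]$ at the state $(\mathcal D_i,W_i(\mu_{-i}))$. Section 3 shows that $\Psi/2\le L\le OPT$, and so $OPT\le4L$. Consider the classical case with finitely many scores and an explicit list of posterior states for each arm. Then $L$ is a weighted sum of single-arm stopping problems, one for each arm and threshold. Stochastic regret thus has a polynomial size relaxation with gap at most 4.

## 5. Evaluating the Formula

### 5.1. Point Priors

Consider the classical case without ties, and suppose one play reveals the score. A suboptimal arm then has $p_{i1}=0$. Writing $\bar F_i(x)=\Pr[\mu_i>x]$, we get

$$\Psi=\mathbf E\sum_{i:\,\mu_i<\mu^*}\min\big\{1,\;T\,\bar F_i(\mu^*)\big\}.$$

For the Bernoulli point priors of Guha and Munagala, $\mu_i=a_i$ with probability $\pi_i>0$ and $\mu_i=0$ otherwise, where $a_1>\dots>a_n>0$ and $\pi_n=1$. The formula becomes

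$$\Psi=\sum_i\min\{1,T\pi_i\}\prod_{j\le i}(1-\pi_j).$$

For large $T$ this equals $\Phi-1$, where $\Phi=\sum_iq_i/\pi_i$ is their potential. Their martingale shows that $TS\to2(\Phi-1)$ as $T\to\infty$. Our upper bound is thus attained in the limit for every such prior.

### 5.2. Bernoulli Rewards with Uniform Priors

The one-armed calculation is the following lemma, proved in Appendix A.

**Lemma 14.** *Let the rewards be Bernoulli with a uniform mean $\mu$, and let $G=\{\mu>1-y\}$. For $0<y\le1$ and every integer $T\ge1$,*

$$H_T\le2\log(e/y)+40\sqrt{yT}.$$

*If $y\le3/4$, then also $H_T\ge\frac1{48}\min\big\{yT,\;\log(e/y)+\sqrt{yT}\big\}$.*

**Proof of Theorem 6.** Arm $i$ is among the best $r$ when $\mu_i>1-y$, where $y$ is the $r$-th smallest of the $n-1$ uniform variables $1-\mu_j$, $j\ne i$. By (3), $\Psi=n\,\mathbf E_y[H_T]$. The variable $y$ has the Beta$(r,n-r)$ law, so

$$\mathbf E\,y=r/n,\qquad \mathbf E\log(1/y)=\sum_{j=r}^{n-1}\frac1j\le1+\log(n/r).$$

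Since $n/r\ge2$, Lemma 14 and Jensen's inequality give $\Psi=O(n\log(n/r)+\sqrt{nrT})$. The upper bound follows from Theorem 4 and the trivial bound $TS\le rT$.

For the lower bound, Markov's inequality gives $\Pr[y>3r/(2n)]\le2/3$. Applied to the number of the uniform variables that lie below $r/(6n)$, it also gives $\Pr[y<r/(6n)]\le1/6$. So with probability at least $1/6$,

$$\frac r{6n}\le y\le\frac{3r}{2n}\le\frac34 .$$

On this event $\log(e/y)\ge\log(n/r)$. The lower bounds in Lemma 14 and Theorem 4 finish the proof. ∎

## 6. Limits of the Decomposition

Independence cannot be dropped. If exactly one of two arms is good, each score determines the other, so $\Psi=0$ while $OPT>0$. We now examine the other features of the results.

### 6.1. Matroids Are the Exact Range

**Proposition 15.** *Let $\mathcal A$ be a nonempty family of $r$-sets, and let $B(x)$ maximize $\sum_{i\in A}x_i$ over $A\in\mathcal A$. If $\mathcal A$ is not the family of bases of a matroid, then $OPT/\Psi$ is unbounded over independent priors and horizons.*

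**Proof.** A family of $r$-sets is the family of bases of a matroid if and only if every edge of the convex hull of its indicator vectors is parallel to some $e_i-e_j$ (Gelfand et al., 1987). So there are $A,A'\in\mathcal A$ with $|A'\setminus A|\ge2$, and a weight vector $x$ for which they are the only maximizers.

Choose distinct $i,j\in A'\setminus A$. For $l\in\{i,j\}$, let $\mu_l=x_l+\varepsilon$ with probability $\delta$, and $\mu_l=x_l-2\varepsilon$ otherwise. Give every other arm $l$ the known score $x_l$. A play reveals the score. For small $\varepsilon$, the correct set is $A'$ if both $i$ and $j$ are high, and $A$ otherwise.

The known arms contribute nothing to $\Psi$. Arm $i$ contributes at most 1, and only when $j$ is high, and the same holds with $i$ and $j$ exchanged. Hence $\Psi\le2\delta$.

A policy learns nothing until it plays $i$ or $j$, and the first such play is a mistake with probability $1-\delta^2$. If it never plays them, it errs at each step with probability at least $\delta^2$. So $OPT\ge1-\delta^2$ when $T\ge\delta^{-2}$. Now let $\delta\to0$. ∎

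### 6.2. Lost Reward Has No Such Formula

A *path formula* is a quantity $\mathbf E f_{n,T}$, where $f_{n,T}\ge0$ is a fixed measurable function of the true scores and of each arm's sequence of posterior distributions for its score. The quantity $\Psi$ is a path formula. In the classical case, let $R^*$ be the infimum over policies of $\mathbf E\sum_{t\le T}(\mu^*-\mu_{A_t})$.

**Proposition 16.** *There are no path formula and constants $c,C>0$ such that $c\,\mathbf Ef_{n,T}\le R^*\le C\,\mathbf Ef_{n,T}$ for all stochastic bandits with independent priors.*

**Proof.** Let each $\mu_i$ be uniform on $\{0,1\}$, and set $K=8T$. An *open* arm pays $\mu_i\pm1/3$ with a fair random sign. A *closed* arm pays $K\mu_i$ with probability $1/K$, and 0 otherwise. In the hidden instance, each arm is open with probability $1/K$, independently of everything else.

The first reward of an arm reveals its type. The posteriors of the scores are thus the same whether or not the types are announced in advance. So $\mathbf Ef_{n,T}$ for the hidden instance is the average of its values over the instances with known types.

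In the hidden instance, as long as all rewards have been 0, every arm has posterior mean at most $1/2$, and the next reward is nonzero with probability at most $2/K$. A nonzero reward therefore appears with probability at most $1/4$, and $\mathbf E\mu_{A_t}\le5/8$ for all $t$. For $n\ge3$ we have $\mathbf E\mu^*\ge7/8$, so $R^*\ge T/4$.

With known types, try the open arms in turn and stay with the first one of mean 1. Averaged over the types, this loses at most $1+T(1-1/(2K))^n$, which is at most 2 for large $n$. Hence $T/4\le2C/c$ for every $T$, a contradiction. ∎

### 6.3. A Free Play Can Hurt

Lemma 7 does not extend to two uncertain arms. This is why the other arms must be disclosed before it is used.

**Proposition 17.** *There are a two-armed stochastic bandit with an independent prior, and a horizon $T$, for which a free initial play of one arm strictly increases the expected stochastic regret of TS over the following $T$ steps.*

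**Proof.** Let $\mu_a$ be uniform on $\{1,3\}$. Each play of $a$ independently reveals $\mu_a$ with probability $\varepsilon$, and returns a blank otherwise. Let $\mu_b=4$ with probability $\eta$. Given $\mu_b\ne4$, let $\mu_b$ be 2 with probability $2\eta$, and 0 otherwise. A play of $b$ reveals only whether $\mu_b=4$.

Suppose first that plays of $a$ give no further information, and let $u=\Pr[\mu_b>\mu_a\mid\mu_b\neq4]$. Then $u=\eta$ if $\mu_a$ is unknown, and $u$ is $2\eta$ or $0$ if it is known. Put $p=\eta+(1-\eta)u$. Each step up to and including the first play of $b$ costs $2p(1-p)$. Each later step costs $2(1-\eta)u(1-u)$ in expectation. The total is

$$f(u)=2(1-\eta)\Big[Tu(1-u)+\eta(1-u)^2\,\frac{1-(1-p)^T}{p}\Big].$$

Let $\bar f=\frac12(f(0)+f(2\eta))$ and $T=\lceil\eta^{-3/2}\rceil$. As $\eta\to0$, we have $T\eta^2\to0$ and $(1-p)^T\to0$, so

$$\bar f-f(\eta)\;\longrightarrow\;2\Big[\tfrac12\big(1+\tfrac13\big)-\tfrac12\Big]=\tfrac13 .$$

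Fix $\eta$ with $\bar f>f(\eta)$. The stochastic regret $V_\varepsilon$ of TS tends to $f(\eta)$ as $\varepsilon\to0$. After a free play of $a$ it is $\varepsilon\bar f+(1-\varepsilon)V_\varepsilon$, which exceeds $V_\varepsilon$ for small $\varepsilon>0$.

To turn the observations into rewards, encode them as distinct negative numbers. On each play, with probability $\gamma$, replace the observation by the positive number that makes the mean reward equal to the score. This changes both regrets by $O(\gamma T^2)$, so the strict inequality survives for small $\gamma$. ∎

## 7. Conclusion

For independent arms, the optimal number of mistakes is determined within a factor of 2 by testing each arm separately against the true scores of the others. The cost of each test can be read from the posterior probabilities along a sample path, and TS pays at most twice the total without knowing the horizon or the scores.

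Two questions remain open. For general matroids, our bounds place the worst ratio $TS/OPT$ between 2 and 4, and we do not know whether it equals 2. It is also natural to ask which weakly dependent priors satisfy Theorem 5 up to a constant.

## Appendix A. Proof of Lemma 14

Let $F_k$ be the number of failures in the first $k$ plays. It is uniform on $\{0,\dots,k\}$. Given $F_k=f$, the variable $1-\mu$ is distributed as the $(f+1)$-th smallest of $k+1$ uniform variables. Hence, on $\{F_k=f\}$,

$$p_k=\Pr[X_k>f],\qquad\text{where }X_k\sim\mathrm{Bin}(k+1,y).$$

### A.1. The Upper Bound

Apply Lemma 10 with $\tau=\min\{k:p_k\le k/T\}\le T$, a boundary in the spirit of Lai (1987). Since $Tv_\tau\le\tau(1-p_\tau)$, we get

$$H_T\le2\,\mathbf E[\tau\mathbf 1_{G^c}]\le2\sum_{k<T}a_k,$$

where

$$a_k=\mathbf E\big[(1-p_k)\mathbf 1\{p_k>k/T\}\big]=\frac1{k+1}\sum_{f=0}^k\Pr[X_k\le f]\;\mathbf 1\big\{\Pr[X_k>f]>k/T\big\}.$$

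Clearly $a_0\le1$. For $1\le k<T$, put $w=(k+1)y$. There are two cases.

**(1) $w\le1$.** The summand $f=0$ is at most 1. For $f\ge1$,

$$\Pr[X_k>f]\le \frac{w^{f+1}}{(f+1)!}\le\frac{w^2}{(f+1)!}.$$

Bound the indicator by $(\Pr[X_k>f]\,T/k)^{1/2}$, and use $\sum_{j\ge2}(j!)^{-1/2}\le2$. This gives $a_k\le\frac1{k+1}+2y\sqrt{T/k}$. Since $k+1\le 1/y$, these terms sum to at most $\log(1/y)+4\sqrt{yT}$.

**(2) $w>1$.** The summands with $f<w$ total at most $\mathbf E(\lceil w\rceil-X_k)^+\le1+\sqrt w\le2\sqrt w$.

For $f\ge w$, we use $\mathbf E(X_k-w)^4\le w+3w^2\le4w^2$. By Markov's inequality, the indicator vanishes unless

$$1\le f+1-w<\sqrt{2w}\,(T/k)^{1/4},$$

which holds for at most $\sqrt{2w}\,(T/k)^{1/4}$ integers $f$. Therefore

$$a_k\le\frac{4\sqrt w\,(T/k)^{1/4}}{k+1}\le4\sqrt y\;T^{1/4}k^{-3/4}.$$

These terms sum to at most $16\sqrt{yT}$.

Adding the cases gives $H_T\le2\log(e/y)+40\sqrt{yT}$.

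### A.2. The Lower Bound

Assume $y\le3/4$. We prove two estimates.

For the first, note that $\kappa(s)\le T$ when $s\le T$. Lemma 8 and optional stopping give $H_T\ge T\,\mathbf Ev_T$. Let $\xi$ be the difference of two independent copies of $X_T$. Then

$$\mathbf Ev_T=\frac1{T+1}\sum_{f=0}^T\Pr[X_T\le f]\Pr[X_T>f]=\frac{\mathbf E|\xi|}{2(T+1)},$$

so $H_T\ge\mathbf E|\xi|/4$. The variable $\xi$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $b=2(T+1)y(1-y)\ge yT/2$, and $\mathbf E\xi^4\le b+3b^2$. Hölder's inequality gives

$$\mathbf E|\xi|\ge\frac{b^{3/2}}{(b+3b^2)^{1/2}}\ge\tfrac12\min\{b,\sqrt b\}.$$

Hence

$$H_T\ge\tfrac1{16}\min\{yT,\sqrt{yT}\}. \tag{5}$$

For the second estimate, we follow the path with no failures. Let $K=\lfloor1/y\rfloor\ge1$. On $\{F_k=0\}$, the probability $p_k$ equals $\rho_k=1-(1-y)^{k+1}$. For $k<K$,

$$\tfrac12(k+1)y\le\rho_k\le(k+1)y,\qquad 1-\rho_k\ge(1-y)^{1/y}\ge\tfrac18 .$$

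Let $s_k=\sum_{l<k}1/\rho_l$. If $s\in[s_k,s_{k+1})$, then the event $\{F_k=0\}$ forces $\kappa(s)=k$. This event has probability $1/(k+1)$. Therefore $\mathbf Ev_{\kappa(s)}\ge y/16$ for all $s<s_K$. Moreover,

$$y\,s_K\ge\sum_{j=1}^K\frac1j\ge\max\{1,\log(1/y)\}\ge\tfrac12\log(e/y).$$

Lemma 8 now gives

$$H_T\ge\tfrac y{16}\min\{T,s_K\}\ge\tfrac1{32}\min\{yT,\log(e/y)\}. \tag{6}$$

By (5) and (6), $\min\{yT,\;\log(e/y)+\sqrt{yT}\}\le32H_T+16H_T=48H_T$. ∎
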